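# A short proof of asymptotic equivalence in nonparametric regression experiments with wavelet-decorrelated noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider regression on a dyadic grid with a periodic Hölder mean of order $1/2<\alpha<1$. The errors are Gaussian, and their coefficients in a compactly supported wavelet basis are independent, with variances that decrease geometrically with the resolution level. Carter (2009) showed that this experiment is asymptotically equivalent to a continuous Gaussian experiment. We give a short, self-contained proof. For known covariance, it consists of one comparison of Gaussian sequences and one elementary sampling inequality, and the resulting order $n^{1/2-\alpha}$ for the Le Cam distance is exact. The same inequality gives a short proof of Carter's theorem for an unknown memory exponent and an unknown noise scale bounded away from zero, with two normalizations in its statement corrected.

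**AMS 2000 subject classifications:** Primary 62B15; secondary 62G20, 62G08.

**Keywords and phrases:** nonparametric regression, Le Cam distance, long memory, wavelets, quasi-interpolation.

## 1. Introduction

The nonparametric regression (NPR) experiment has observations

$$Y_i=\mu(i/n)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mu$ is an unknown smooth function and the errors are centered and jointly Gaussian. Throughout, $n=2^J$.

For independent errors, Brown and Low (1996) proved that (1) is asymptotically equivalent to observing $\mu$ in white noise. Rohde (2004) and Reiß (2008) sharpened and extended this result, and Carter (2007) allowed the variance to be unknown. For long-memory errors, Wang (1996), Johnstone and Silverman (1997) and Johnstone (1999) worked with a fractional Brownian motion model, whose wavelet coefficients are nearly independent.

Carter (2009) took the coefficients to be exactly independent and obtained two equivalence theorems. We reprove both, adding explicit bounds on the Le Cam distance $\Delta$. References to the numbering in that paper are to its preprint version.

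**Theorem 1.** *Let $1/2<\alpha<1$, and let $\sigma>0$ and $-1\le\beta\le0$ be known. Let $\mathcal F$ be the experiment (1), with $\mu$ in the periodic Hölder class $\mathcal M(M,\alpha)$ of Section 1.2 and with the errors of Section 1.3. Let $\mathcal E$ observe*

$$dY(t)=\mu(t)\,dt+\sigma n^{-(1+\beta)/2}\,dB_K(t),\qquad t\in[0,1],\tag{2}$$

*where $B_K$ is the Gaussian process of Section 1.3. Then*

$$\Delta(\mathcal F,\mathcal E)\le C\sigma^{-1}n^{1/2-\alpha},$$

*so the experiments are asymptotically equivalent.*

Carter's proof has two stages. It first truncates the continuous experiment, using Meyer's bound on the wavelet coefficients of Hölder functions. It then compares the remaining coefficients with the regression data by a separate calculation. Two separate approximation conditions also appear in the later results of Schmidt-Hieber (2014) for fractional Gaussian noise and of Dette and Kroll (2022) for Gauss–Markov noise.

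We instead pad the regression data with pure noise, as Reiß (2008, Section 2) does in the independent case. The result is exactly (2), with $\mu$ replaced by the function $S_J\mu$ whose scaling coefficients are the normalized samples. The error $\mu-S_j\mu$ obeys a classical quasi-interpolation bound (see Blu and Unser, 1999), which we prove in a few lines. At level $J$ this bound controls the effect of sampling, and at finer levels it controls the wavelet coefficients. Thus one estimate does the work of both stages.

The second theorem treats $\sigma^2=2^\gamma$ and $\beta$ as unknown. Fix a real number $c$, and write $\eta=(\gamma,\beta)^{\mathsf T}$ and $H=[-c,\infty)\times[-1,0]$.

**Theorem 2.** *Let $1/2<\alpha<1$, and let $\tilde{\mathcal F}$ be the experiment (1), with the errors of Section 1.3 and with parameter $(\mu,\eta)\in\mathcal M(M,\alpha)\times H$. For an integer $0\le j^*\le J-3$, let $\mathbf x$ be the matrix with rows $(1,\,j+1-J)$ and $\Lambda$ the diagonal matrix with entries $2^j$, where $j^*<j<J$. Let $\hat{\mathcal E}$ observe*

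$$\hat\eta\sim\mathcal N\big(\eta,\ \kappa(\mathbf x^{\mathsf T}\Lambda\mathbf x)^{-1}\big),\qquad \kappa=\frac{2}{(\log2)^2},\tag{3}$$

*and then, conditionally on $\hat\eta$,*

$$dY(t)=\mu(t)\,dt+\big(n^{-(1+\tilde\beta)}2^{\tilde\gamma}\big)^{1/2}\,dB_{\hat K}(t).\tag{4}$$

*Here $\tilde\eta=(\tilde\gamma,\tilde\beta)^{\mathsf T}$ is $\hat\eta$ truncated coordinatewise to $H$, and $B_{\hat K}$ is the process $B_K$ with exponent $\tilde\beta$. If $J-j^*\to\infty$, then $\tilde{\mathcal F}$ and $\hat{\mathcal E}$ are asymptotically equivalent. Moreover, for every $j^*$, with $m=2^{j^*+1}$,*

$$\Delta(\tilde{\mathcal F},\hat{\mathcal E})^2\le C\Big(\frac{n}{m^{2\alpha}}+\frac{J^2m}{n}\Big).\tag{5}$$

This covers Carter's parameter set and his choice of $j^*$, but it differs from his statement in two normalizations. He has $(\log2)/2$ in place of $\kappa$, and he omits the square root in (4), although his proof uses that factor as a variance. Section 4.2 shows that both corrections are necessary.

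The division into coarse levels for the mean and fine levels for the variance comes from Carter (2007, 2009), as does the normal approximation to log chi-squared variables. His proof of Theorem 2 passes through five approximations and an adjustment for truncation, and it requires explicit covariances and exponential moments of $\hat\eta$. Ours uses three approximations. We compare Gaussian laws through their Hellinger affinity, a standard device (for example, Reiß, 2008, Section 3). This gives a bound that is quadratic in the log-variances, so the only estimate needed for $\hat\eta$ is $\mathbb E|\hat\eta-\eta|^2=O(1/n)$.

Section 2 contains the sampling inequality, and Sections 3 and 4 prove the two theorems. Section 5 proves two elementary distributional bounds that are needed for Theorem 2.

### 1.1. Comparison of experiments

Write $\delta(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. The deficiency of $\{\mathbb P_\vartheta\}$ with respect to $\{\mathbb Q_\vartheta\}$ is $\inf_T\sup_\vartheta\delta(T\mathbb P_\vartheta,\mathbb Q_\vartheta)$, the infimum being over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$ (Le Cam, 1986).

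We use three consequences of the definition. First, $\Delta$ satisfies the triangle inequality. Second, on a common sample space, $\Delta\le\sup_\vartheta\delta(\mathbb P_\vartheta,\mathbb Q_\vartheta)$. Third, reduction to a sufficient statistic costs nothing, because the discarded data can be regenerated from their parameter-free conditional law.

The letter $C$ denotes constants that depend only on $M$, $\alpha$, the number $N$ below and, for Theorem 2, on $c$. The $L_2[0,1]$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

### 1.2. Wavelet basis

The class $\mathcal M(M,\alpha)$ consists of the 1-periodic functions with $|\mu(t)-\mu(s)|\le M|t-s|^\alpha$ for all $s,t$. Imposing this condition only on $[0,1]$ changes $M$ by at most a factor of two.

As in Carter (2009), we use a periodized orthonormal wavelet basis (Daubechies, 1992, Section 9.3). Its scaling function $\phi$ is supported in $[0,N]$ for an integer $N$, and

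$$\int\phi^2=1,\qquad \sum_{k\in\mathbb Z}\phi(t-k)=1\quad\text{a.e.}$$

The periodizations $\phi_{jk}$ of $2^{j/2}\phi(2^jt-k)$, $1\le k\le2^j$, form an orthonormal basis of a space $\mathcal V_j$.

Level $j\ge0$ of the wavelet basis consists of $2^j$ functions $\psi_{jk}$, and we count the constant function $1$ as level $-1$. The levels below $j$ form a second orthonormal basis of $\mathcal V_j$. Let $\theta_j(f)$ be the vector of coefficients of $f$ at level $j$.

The samples of $\mu$ on the grid of mesh $2^{-j}$ define the function

$$S_j\mu(t)=2^{-j/2}\sum_{k=1}^{2^j}\mu(k2^{-j})\phi_{jk}(t)=\sum_{k\in\mathbb Z}\mu(k2^{-j})\,\phi(2^jt-k),\tag{6}$$

which belongs to $\mathcal V_j$.

### 1.3. Error structure

The noise $dB_K$ has independent centered normal coefficients, with variance $2^{\beta(j+1)}$ at level $j\ge-1$. Following Carter, we identify a continuous observation with its sequence of coefficients. With $\sigma^2=2^\gamma$, the variance in (2) at level $j$ is

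$$v_j(\eta)=n^{-1}2^{\gamma+\beta(j+1-J)}.\tag{7}$$

Let $\mathbb P_{f,\eta}$ be the law of the independent vectors

$$y_j\sim\mathcal N\big(\theta_j(f),\,v_j(\eta)I\big),\qquad j\ge-1.$$

Then (2) has law $\mathbb P_{\mu,\eta}$, and (4) has conditional law $\mathbb P_{\mu,\tilde\eta}$. Define

$$\|f\|_\eta^2=\sum_{j\ge-1}\frac{|\theta_j(f)|^2}{v_j(\eta)}.$$

The usual formula for a Gaussian shift gives

$$\delta(\mathbb P_{f,\eta},\mathbb P_{g,\eta})=2\Phi\big(\tfrac12\|f-g\|_\eta\big)-1\le\tfrac12\|f-g\|_\eta,\tag{8}$$

where $\Phi$ is the standard normal distribution function.

The discrete wavelet transform of the NPR data is the list of wavelet coefficients of $n^{-1/2}\sum_iY_i\phi_{Ji}\in\mathcal V_J$. It is an invertible function of the data. The assumption on the errors in (1) is that these coefficients are independent, with the variances (7). By (6), their means are the coefficients of $S_J\mu$. Hence *the NPR experiment observes exactly the levels $j<J$ of $\mathbb P_{S_J\mu,\eta}$.*

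## 2. Approximating the mean from its samples

The smoothness of $\mu$ enters the proofs only through the following lemma.

**Lemma 1.** *For $\mu\in\mathcal M(M,\alpha)$ with $1/2<\alpha<1$, for $-1\le\beta\le0$, and for $0\le\ell\le J$,*

$$\|\mu-S_\ell\mu\|_\eta^2\le C\,2^{-\gamma}\,n\,2^{-2\alpha\ell}.$$

*Proof.* The translates of $\phi$ sum to one, so for each $j\ge0$,

$$\mu(t)-S_j\mu(t)=\sum_{k\in\mathbb Z}\big[\mu(t)-\mu(k2^{-j})\big]\phi(2^jt-k).$$

For almost every $t$, at most $N$ terms are nonzero, and in these terms $|t-k2^{-j}|\le N2^{-j}$. Apply the Cauchy–Schwarz inequality and integrate, using $\int_0^1\sum_k\phi(2^jt-k)^2\,dt=1$. Since $\theta_j(S_j\mu)=0$, this gives

$$|\theta_j(\mu)|^2\le\|\mu-S_j\mu\|^2\le M^2N^{2\alpha+1}2^{-2\alpha j}.\tag{9}$$

By (7), $2^\gamma/v_j(\eta)$ is at most $n$ for $j<J$ and at most $2^{j+1}$ for $j\ge J$. As $S_\ell\mu$ has no coefficients at levels $j\ge J$,

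$$2^\gamma\|\mu-S_\ell\mu\|_\eta^2\le n\|\mu-S_\ell\mu\|^2+\sum_{j\ge J}2^{j+1}|\theta_j(\mu)|^2 .$$

By (9) and $2\alpha>1$, the right side is at most $C(n2^{-2\alpha\ell}+n^{1-2\alpha})\le 2Cn2^{-2\alpha\ell}$. ∎

## 3. The NPR experiment with known covariance

### 3.1. Proof of Theorem 1

To the transformed NPR data, append independent vectors $y_j\sim\mathcal N(0,v_j(\eta)I)$ for all $j\ge J$. Since $\eta$ is known, this gives an experiment equivalent to $\mathcal F$, and its laws are $\mathbb P_{S_J\mu,\eta}$. The laws in $\mathcal E$ are $\mathbb P_{\mu,\eta}$. By (8) and Lemma 1 with $\ell=J$,

$$\Delta(\mathcal F,\mathcal E)\le\tfrac12\sup_\mu\|\mu-S_J\mu\|_\eta\le C\sigma^{-1}n^{1/2-\alpha}.\qquad∎$$

### 3.2. Remarks on sufficiency and on the rate

Carter's asymptotically sufficient statistics come from the same bound. Replacing $\mu$ by $S_\ell\mu$ makes the levels below $\ell$ exactly sufficient. These levels are therefore asymptotically sufficient whenever $n2^{-2\alpha\ell}\to0$.

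The rate in Theorem 1 cannot be improved for any $\beta$. Take

$$\mu_1(t)=\frac{M}{2\pi}\,n^{-\alpha}\sin(2\pi nt)\in\mathcal M(M,\alpha).$$

This function vanishes on the grid, so $0$ and $\mu_1$ give the same law in $\mathcal F$. It has period $1/n$, so its inner products with the $\phi_{Jk}$ are all equal. Their sum is $\sqrt n\int\mu_1=0$, and hence $\mu_1\perp\mathcal V_J$. Since $v_j\le\sigma^2/n$ for $j\ge J$, we have $\|\mu_1\|_\eta\ge\sigma^{-1}\sqrt n\,\|\mu_1\|$. Then (8) gives

$$\Delta(\mathcal F,\mathcal E)\ge\tfrac12\delta(\mathbb P_{0,\eta},\mathbb P_{\mu_1,\eta})\ge\Phi\Big(\frac{M\,n^{1/2-\alpha}}{4\sqrt2\,\pi\sigma}\Big)-\frac12,$$

which is of order $n^{1/2-\alpha}$.

## 4. The NPR experiment with unknown covariance

Put $\ell=j^*+1$, so that $m=2^\ell$. Call a level *coarse* if $j<\ell$. There are $m$ coarse coefficients in all. With $x_j=(1,\,j+1-J)^{\mathsf T}$, formula (7) reads $\log_2(nv_j(\eta))=x_j^{\mathsf T}\eta$.

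We compare both experiments with the experiment $\mathcal G$ that observes $\hat\eta$ as in (3) and, independently, the coarse levels of $\mathbb P_{S_\ell\mu,\eta}$.

The two finest levels $j=J-1$ and $j=J-2$ alone show that

$$\mathbf x^{\mathsf T}\Lambda\mathbf x\succeq\frac n4\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$

Truncation to $H$ moves neither coordinate further from its true value. Therefore

$$\mathbb E|\tilde\eta-\eta|^2\le\mathbb E|\hat\eta-\eta|^2=\kappa\operatorname{tr}(\mathbf x^{\mathsf T}\Lambda\mathbf x)^{-1}\le 8\kappa/n.\tag{10}$$

### 4.1. Proof of Theorem 2

*From $\hat{\mathcal E}$ to $\mathcal G$.* Given $\hat\eta$, replace the law $\mathbb P_{\mu,\tilde\eta}$ by the Gaussian product law $\mathbb Q$ that has means $\theta_j(S_\ell\mu)$, variances $v_j(\eta)$ at the coarse levels, and variances $v_j(\tilde\eta)$ at all other levels. The coarse levels are now independent of $\hat\eta$. The other levels are centered, and their conditional law depends only on $\hat\eta$. Thus $\hat\eta$ and the coarse levels are sufficient, and the modified experiment is equivalent to $\mathcal G$.

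At each coarse level, the logarithms of the two variances differ by

$$(\log2)\,|x_j^{\mathsf T}(\tilde\eta-\eta)|\le(1+J^2)^{1/2}|\tilde\eta-\eta|.$$

Lemma 2 in Section 5 therefore gives

$$\delta(\mathbb P_{\mu,\tilde\eta},\mathbb Q)^2\le\tfrac12\|\mu-S_\ell\mu\|_{\tilde\eta}^2+\tfrac18m(1+J^2)|\tilde\eta-\eta|^2.$$

Because $\tilde\eta\in H$, Lemma 1 bounds the first term by $Cnm^{-2\alpha}$. The distance between the joint laws is at most the expected distance between the conditional laws. By Jensen's inequality and (10),

$$\Delta(\hat{\mathcal E},\mathcal G)^2\le C\big(nm^{-2\alpha}+J^2m/n\big).\tag{11}$$

*From $\tilde{\mathcal F}$ to $\mathcal G$.* Replace the mean $S_J\mu$ of the transformed data by $S_\ell\mu$. By (8), the triangle inequality and Lemma 1, this changes each law by at most

$$\tfrac12\|S_J\mu-S_\ell\mu\|_\eta\le C(nm^{-2\alpha})^{1/2}.$$

For $\ell\le j<J$, the vector $y_j$ is now centered and isotropic. Its direction is uniform and independent of its length, so we may reduce it to

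$$U_j=\log_2\big(n|y_j|^2/2^j\big)=x_j^{\mathsf T}\eta+\log_2\big(\chi^2_{2^j}/2^j\big).$$

The $U_j$ are independent of each other and of the coarse levels.

Next replace the error term in each $U_j$ by a $\mathcal N(0,\kappa2^{-j})$ variable. By Lemma 3 in Section 5, the total Kullback–Leibler divergence $\mathbf D$ is at most $\sum_{j\ge\ell}2^{-j}=2/m$. By Pinsker's inequality $\delta^2\le\mathbf D/2$, the squared total variation distance is at most $1/m\le nm^{-2\alpha}$.

We now have the normal linear model $U\sim\mathcal N(\mathbf x\eta,\kappa\Lambda^{-1})$. Its weighted least-squares estimator $(\mathbf x^{\mathsf T}\Lambda\mathbf x)^{-1}\mathbf x^{\mathsf T}\Lambda U$ is sufficient and has the law (3). This estimator and the coarse levels form the experiment $\mathcal G$. Hence

$$\Delta(\tilde{\mathcal F},\mathcal G)^2\le Cnm^{-2\alpha},$$

which together with (11) proves (5).

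*The choice of $j^*$.* For $\ell=\lceil2J/(2\alpha+1)\rceil$, we have $J-j^*\to\infty$, and the right side of (5) is

$$O\big(J^2n^{-(2\alpha-1)/(2\alpha+1)}\big)\to0.$$

For any choice with $J-j^*\to\infty$,

$$\frac1n\,\mathbf x^{\mathsf T}\Lambda\mathbf x\ \longrightarrow\ \sum_{i\ge0}2^{-i-1}\begin{pmatrix}1&-i\\-i&i^2\end{pmatrix}=\begin{pmatrix}1&-1\\-1&3\end{pmatrix},\tag{12}$$

and the limit is nonsingular. For two such choices, the laws of $\sqrt n(\hat\eta-\eta)$ do not depend on the parameter, and they converge in total variation to the same normal law. The conditional law (4) does not involve $j^*$. All these versions of $\hat{\mathcal E}$ are therefore asymptotically equivalent to each other, and so to $\tilde{\mathcal F}$. ∎

### 4.2. Remarks on the normalizations

Suppose that $J-j^*\to\infty$ and that (3) is used with a constant $\kappa'>0$. Take $\mu=0$ and the two parameters $(\gamma,\beta)$ and $(\gamma+n^{-1/2},\beta)$. Then $\hat\eta$ is sufficient, and by (12) the distance between the two laws tends to $2\Phi\big(1/(2\sqrt{\kappa'})\big)-1$. Such distances differ by at most $2\Delta$ between experiments. So at most one value of $\kappa'$ gives asymptotic equivalence with $\tilde{\mathcal F}$, and by Theorem 2 that value is $2/(\log2)^2$.

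If the square root were omitted from (4), then at $\beta=0$ and fixed $\gamma$ the noise in $y_{-1}$ would be $O_P(1/n)$. The constant means $0$ and $n^{-1/2}$ could then be distinguished with probability tending to one. In $\tilde{\mathcal F}$, the distance between their laws is $2\Phi(2^{-\gamma/2-1})-1<1$ for every $n$, so equivalence would fail.

## 5. Two distributional bounds

**Lemma 2.** *For finite or countable products $\mathbb P=\prod_i\mathcal N(a_i,v_i)$ and $\mathbb Q=\prod_i\mathcal N(b_i,w_i)$ with positive variances,*

$$\delta(\mathbb P,\mathbb Q)^2\le\sum_i\frac{(a_i-b_i)^2}{2(v_i+w_i)}+\frac18\sum_i\Big(\log\frac{v_i}{w_i}\Big)^2.$$

*Proof.* The total variation distance is the supremum of the distances between finite-dimensional marginals, so it suffices to treat finite products. Let $\rho=\int\sqrt{d\mathbb P\,d\mathbb Q}$. The Cauchy–Schwarz inequality gives $\delta^2\le1-\rho^2\le-\log\rho^2$. Evaluating the Gaussian integral,

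$$-\log\rho^2=\sum_i\Big[\frac{(a_i-b_i)^2}{2(v_i+w_i)}+\log\cosh\Big(\frac12\log\frac{v_i}{w_i}\Big)\Big].$$

Now use $\log\cosh u\le u^2/2$. ∎

The last bound is the one that Carter (2009) takes from Carter (2007). We include a proof. Recall that $\mathbf D(\mathbb P,\mathbb Q)=\int\log(d\mathbb P/d\mathbb Q)\,d\mathbb P$.

**Lemma 3.** *For an integer $d\ge1$, let $\mathbb Q_d$ be the law of $\log_2(\chi_d^2/d)$. Then $\mathbf D\big(\mathcal N(0,\kappa/d),\mathbb Q_d\big)\le1/d$.*

*Proof.* Multiply both variables by $\log2$, which leaves $\mathbf D$ unchanged, and put $a=d/2$. The two laws become $\mathcal N(0,1/a)$ and the law with density $a^a\Gamma(a)^{-1}\exp(au-ae^u)$. Under the first law, $\mathbb Ee^u=e^{1/(2a)}$, so

$$\mathbf D=\Big[\log\Gamma(a)-\big(a-\tfrac12\big)\log a+a-\tfrac12\log2\pi\Big]+a\Big[e^{1/(2a)}-1-\frac1{2a}\Big].$$

The first bracket is the remainder in Stirling's formula, which is at most $1/(12a)$ for all $a>0$. The second term is at most $1/(4a)$, because $e^u-1-u\le u^2$ on $[0,1]$. Thus $\mathbf D\le1/(3a)\le1/d$. ∎
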